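# Incentive Designs for Stackelberg Games with Partial Control-Sharing: How Many Aggregates Must the Leader Monitor?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic Stackelberg games with $N\ge2$ followers who act in a $d$-dimensional convex body, and a leader who knows their observations but sees their actions only through continuous aggregates. We ask how many aggregates she needs in order to do as well, in every game, as if she saw all actions. The answer is bounded independently of $N$. It is $2d$ if the aggregates may use the followers' labels. If they must be permutation invariant, it equals $2d$ only for $d=1,2$, equals $3d-1$ for $d=3,5,9,17,\dots$, and is $3d-O(\log d)$ in general. We then let $N$ grow, with the leader monitoring $\frac1N\sum_i\varphi(u^i)$ for a smooth embedding $\varphi$. We impose uniform convexity, boundedness and sensitivity conditions, and give the leader an unconstrained action and a private coin. If no two tangent spaces of $\varphi$ share a line, then she has Lipschitz incentive strategies of energy $O(N^2)$. If two interior tangent spaces share a line, then there is a quadratic game whose least energy has order $N^3$. Finally, for every such $\varphi$, there is a game in which differentiable strategies need energy of order at least $N^3$, although Lipschitz strategies attain $N^2$.

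## 1. Introduction.

In an incentive design problem, a leader commits to a rule that ties her action to the behavior of a group of followers, who then play a game under that rule. What she can achieve depends on what she can see. The regulator of a large industry, for instance, may receive only industry-wide totals and may have to answer them with one policy for all firms. She would like to know which totals to ask for, and how many.

Sanjari, Bose and Başar [1] study such problems with many followers, building on the affine incentive schemes of [2, 3]. They construct incentive strategies for a leader who sees every action. They also introduce *partial control-sharing*, where she sees only a given statistic $\hat\Lambda(u^1,\dots,u^N)$ of the same dimension as one action, and they note that this may prevent her from attaining her optimal performance. For a quadratic Gaussian game monitored through the mean, they prove that the energy of differentiable incentive strategies diverges with $N$. In this paper, we make $\hat\Lambda$ a design variable and ask: *which statistics are as good as seeing every action, and how small can they be?*

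The difficulty is that all followers face the same instrument. When some action of the leader hurts everyone, it is enough to detect a deviation, as with Holmström's group penalty [4]. In general, an action that punishes one suspect rewards another. The need to tell suspects apart is familiar from partnerships [5] and repeated games [6], where the monitoring technology is given. Minimizing the dimension of a continuous signal goes back to the theory of message spaces, e.g., see [7]. Recovering the whole multiset of actions continuously takes at least $Nd$ numbers, e.g., see [8] and the further lower bounds in [9]. We show that the leader can do with fewer than $3d$.

Our lower bounds lead to real projective spaces. We use their embedding theory from [10, 11], and Harrison's totally nonparallel immersions [12], which are related to the totally skew embeddings of [13]. The quadratic maps behind our upper bounds are classical [14, 12]. To our knowledge, these objects have not previously been connected to incentive design.

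### 1.1. Contributions.

1. In Theorem 1, we show that a monitor loses nothing in any game if and only if it determines the multiset of actions whenever all but two actions are held fixed.

2. In Theorem 2, we show that the least dimension of such a monitor is $2d$. For permutation-invariant monitors, we find it exactly for infinitely many $d$, and up to $O(\log d)$ for all $d$, uniformly in $N$. For $N=2$ and $d\ge17$, it is $d+1$ plus the embedding dimension of $\mathbb{RP}^{d-1}$.

3. For additive monitors and the convex games of Assumption 1, we show in Theorem 3 that the tangent spaces of the monitor decide whether energy $O(N^2)$ always suffices or order $N^3$ can be necessary. Corollary 1 identifies the least number of aggregates that guarantees $O(N^2)$.

4. In Proposition 1, we show that differentiability can cost the leader a factor of order at least $N$ in energy, under every smooth additive monitor of fixed dimension.

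## 2. A Stochastic Stackelberg Game $\mathcal P_N$ with a Monitor.

Let $N\ge2$, and let $\mathbb U\subset\mathbb R^d$ be compact and convex with nonempty interior. The leader chooses $u^0$ from a Borel set $\mathbb U^0\subseteq\mathbb R^{d_0}$. Follower $i$ chooses $u^i=\gamma^i(y^i)\in\mathbb U$. The state $\omega_0$ and the observations $y=(y^0,\dots,y^N)$ take values in standard Borel spaces, and all strategies are Borel. With $u=(u^1,\dots,u^N)$, the players minimize
$$J^0=\mathbb E\,[c^0(\omega_0,u^0,\Lambda(u))],\qquad J^i=\mathbb E\,[c(\omega_0,u^0,u^i,\Lambda(u))].$$
The costs are nonnegative and Borel, and $\Lambda$ is Borel and permutation invariant. This is the game of [1], except that we let $\Lambda$ take values in any Euclidean space.

A *monitor* of dimension $k$ is a continuous map $\hat\Lambda:\mathbb U^N\to\mathbb R^k$, and its value is called the *reading*. It is *anonymous* if it is permutation invariant. Continuity is essential, since a Borel map can store the whole profile in one number. We compare two information structures for the leader:

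- Observation- and control-sharing: $I^0_{\sf OCS}=\{y,u\}$.
- Observation and partial control-sharing: $I^0_{\sf OPCS}=\{y,\hat\Lambda(u)\}$.

An *outcome* is a pair $(g,\gamma^{1:N})$, where $g$ maps $y$ to $\mathbb U^0$. Its *target* is $t=(\gamma^1(y^1),\dots,\gamma^N(y^N))$. We write $t[i\to a]$ for $t$ with its $i$-th entry replaced by $a$.

**Definition 1 (Incentive Strategy).** A leader's strategy *$\epsilon$-induces* $(g,\gamma^{1:N})$ if it plays $g(y)$ at the target almost surely, and no follower can lower her expected cost by more than $\epsilon$ by changing her own strategy. We omit $\epsilon$ when it is zero. An *incentive strategy* is one that induces a leader-optimal outcome, that is, an outcome minimizing $J^0$.

**Definition 2 (Lossless Monitor).** A monitor is *lossless* if, in every game $\mathcal P_N$ and for every $\epsilon\ge0$, every outcome that can be $\epsilon$-induced under $I^0_{\sf OCS}$ can also be $\epsilon$-induced under $I^0_{\sf OPCS}$.

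Thus, a lossless monitor preserves the leader's optimistic Stackelberg value and the existence of incentive strategies.

## 3. Characterization and Dimension of Lossless Monitors.

Definition 2 quantifies over all costs and observation laws. Our first result, proved in Appendix A, reduces it to a property of the monitor alone.

**Definition 3 (Pair Separation).** A monitor *separates pairs* if any two profiles that have the same reading and differ in at most two entries are permutations of each other.

**Theorem 1.**

(i) *A monitor is lossless if and only if it separates pairs.*

(ii) *If an anonymous monitor does not separate pairs, then there is a deterministic game with continuous costs and $\mathbb U^0=[-1,1]$ that has an incentive strategy under $I^0_{\sf OCS}$ but none under $I^0_{\sf OPCS}$, even if the leader may randomize.*

Pair separation need not reveal who deviated, since several followers may have the same target. It reveals the action of the deviator, and this suffices because the followers share the cost function $c$.

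As an example, let $d=1$, and let the leader monitor the first two moments. If one follower moves from $t^i$ to $a\ne t^i$, the leader can compute
$$e_1=\sum_j(u^j-t^j)=a-t^i,\qquad e_2=\sum_j\big((u^j)^2-(t^j)^2\big)=a^2-(t^i)^2,$$
and hence $a=(e_2+e_1^2)/(2e_1)$. This is the syndrome decoding of a single error. The mean and the variance are therefore lossless for every $N$.

Let $k_N(d)$ be the least dimension of an anonymous lossless monitor. Let $\operatorname{emb}(n)$ be the least dimension of a Euclidean space in which $\mathbb{RP}^n$ embeds smoothly. The next result is proved in Appendix B.

**Theorem 2.** *The following hold for every $N\ge2$.*

(i) *The least dimension of a lossless monitor, not necessarily anonymous, is $2d$.*

(ii) *$k_N(d)\le3d-1$, and $k_N(d)\le3d-2$ for even $d$. Moreover, $k_N(d)=2d$ if and only if $d\in\{1,2\}$.*

(iii) *If $d=2^s+1$ with $s\ge1$, then $k_N(d)=3d-1$.*

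(iv) *If $d\ge17$, then*
$$k_N(d)\ \ge\ k_2(d)\ =\ d+1+\operatorname{emb}(d-1)\ \ge\ 3d-6\log_2d-5 .$$

Projective space enters because two followers at $x+v$ and $x-v$ have the same mean for all $v$, and an anonymous monitor must determine $v$ up to sign. The main step of the proof shows that no monitor gains by mixing this information with the information on $x$.

By part (i), no continuous statistic with values in $\mathbb U$, the format used in [1], is lossless. For three-dimensional actions, the leader needs six aggregates if she may use labels and eight if she may not. For large $d$, anonymity raises the count by about one half.

## 4. Energy of Incentive Strategies with a Large Number of Followers.

Theorem 1 places no continuity requirement on the leader's strategy, and its counterexample is not convex. We now turn to convex games and Lipschitz strategies, with monitors of the form
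$$\hat\Lambda(u)=\frac1N\sum_{i=1}^N\varphi(u^i).\tag{1}$$
Here $\varphi$ is a smooth embedding of $\mathbb U$ in $\mathbb R^k$ that does not depend on $N$. The *energy* of a strategy $\gamma^0(y,z)$, $z\in\mathbb R^k$, is
$$\mathcal E(\gamma^0)=\mathbb E\big[\operatorname{Lip}(\gamma^0(y,\cdot))^2\big].$$
The energy in [1] is the mean square of $\partial_z\gamma^0$ at the target reading. The two notions agree for affine strategies.

We consider a sequence of games $\mathcal P_N$, each with an outcome of finite costs. The sensitivity of a follower at $s\in\mathbb U$ to the leader's action is
$$\chi(s)=\nabla_{u^0}c(\omega_0,g(y),s,\Lambda(t)),$$
and we put $\chi_i=\chi(t^i)$.

**Assumption 1.** There are $\mu,L>0$, independent of $N$, such that the following hold.

(i) $\mathbb U^0=\mathbb R^{d_0}$, and $y^0$ includes a fair coin $\sigma\in\{\pm1\}$ that is independent of the state and of all remaining observations. The map $g$ does not depend on $\sigma$.

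(ii) $c$ is differentiable in $u^0$. The map $(u^0,u^i)\mapsto c(\omega_0,u^0,u^i,\Lambda(u))$ is differentiable, and is convex after $\mu|u^0|^2$ is subtracted.

(iii) Almost surely, the $u^i$-gradient of this map at the outcome has norm at most $L$, and $\chi$ is bounded by $L$ and $L$-Lipschitz on $\mathbb U$.

(iv) $|\mathbb E[\chi_i\mid y^i]|\ge\mu$ almost surely, for every $i$.

Part (iv) is a uniform version of the sensitivity condition in [1, Theorem 2]. One of our bounds also uses the following.

**Assumption 2.** The leader observes $\omega_0$. The observations $y^{1:N}$ are i.i.d. given $\omega_0$, and $\chi_i$ is a function of $(\omega_0,y^i)$ that is the same for all $i$.

Following [12], we call $\varphi$ *totally nonparallel* on a set if the images of $D\varphi(s)$ and $D\varphi(s')$ meet only at $0$ for all distinct $s,s'$ in that set. The next result is proved in Appendix C.

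**Theorem 3.** *Consider $I^0_{\sf OPCS}$ with the monitor (1).*

(i) *If $\varphi$ is totally nonparallel on $\mathbb U$ and Assumption 1 holds, then the outcomes are induced by strategies of energy $O(N^2)$.*

(ii) *For every $\varphi$, if Assumptions 1 and 2 hold, then the outcomes are induced by strategies of energy $O(N^3)$.*

(iii) *If $\varphi$ is not totally nonparallel on the interior of $\mathbb U$, then there is a game with strictly convex quadratic costs and binary follower observations, defined for all $N$, with the following properties. Its unique leader-optimal outcome is symmetric and satisfies Assumptions 1 and 2. Every incentive strategy has energy at least $\beta_0N^3$, where $\beta_0>0$ does not depend on $N$.*

When $\varphi$ is totally nonparallel, the direction in which the reading moves approximately locates the target of a follower who deviates slightly. The leader can then aim her response. When two tangent lines are parallel, she must deter two kinds of suspect at once. In the game of part (iii), this requires her response to correlate with $N$ orthogonal random variables, which costs the extra factor $N$. Orthogonality limits the influence of individual players in a similar way in [15, 16].

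For scalar actions, the worst-case energy under Assumptions 1 and 2 is thus of order $N^3$ with the mean alone. It drops to $O(N^2)$ once the second moment is added. In general, let $\mathrm{TN}(d)$ be the least $k$ such that $\mathbb R^d$ has a totally nonparallel immersion in $\mathbb R^k$.

**Corollary 1.** *The least dimension of a monitor (1) that permits energy $O(N^2)$ whenever Assumption 1 holds is exactly $\mathrm{TN}(d)$. It equals $2$ for $d=1$ and $4$ for $d=2$. For $d\ge17$, it lies between $3d-6\log_2d-5$ and $3d-1$.*

The strategies constructed for Theorem 3 have a kink at the target. Our last result, proved in Appendix D, shows that additional aggregates cannot remove the need for it. It also shows that the order $N^2$ in Theorem 3(i) cannot be lowered.

**Proposition 1.** *For every monitor (1), there is a game with smooth strictly convex costs, defined for all $N$, whose unique leader-optimal outcome satisfies Assumptions 1 and 2, and in which:*

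(i) *the least energy of an incentive strategy has order $N^2$;*

(ii) *every incentive strategy that is differentiable at the target reading satisfies $\mathbb E|\nabla_z\gamma^0(y,\hat\Lambda(t))|^2\ge\beta_0N^3$, where $\beta_0>0$ does not depend on $N$.*

Part (ii) is stated in the energy of [1]. The gain computed for the quadratic Gaussian example there grows linearly in $N$, so its energy has order $N^2$. Proposition 1 shows that differentiable strategies cannot achieve this rate in general.

## 5. Conclusions and Future Research Directions.

We have shown that a leader who knows the followers' observations can replace full control-sharing by fewer than $3d$ anonymous aggregates, whatever the population size. Up to a logarithmic term, that many are needed. For regular convex games, the tangent spaces of an additive monitor decide between worst-case energies $N^2$ and $N^3$.

Our lower bounds concern exact Nash responses and the worst game for a given monitor. A particular game may need much less. We have not determined whether $k_N(d)=k_2(d)$ for all $N$ and $d$; Theorem 2 gives equality for infinitely many $d$ and a gap of $O(\log d)$ otherwise. Noisy readings and deviations by coalitions also remain to be studied.

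## Appendix A. Proof of Theorem 1.

**Sufficiency.** Suppose that $\hat\Lambda$ separates pairs and that $\gamma^0$ $\epsilon$-induces an outcome under $I^0_{\sf OCS}$. Let $C(y,u^0,a,\lambda)$ be the integral of $c(\omega_0,u^0,a,\lambda)$ against a regular conditional law of $\omega_0$ given $y$.

For each $i$, the map $(t,a)\mapsto(t,\hat\Lambda(t[i\to a]))$ is a continuous injection on a compact set. It therefore has a compact image and a continuous inverse. Given $y$ and a reading $z$, let $I$ be the set of $i$ such that $z=\hat\Lambda(t[i\to a_i])$ for some, necessarily unique, $a_i\in\mathbb U$.

If $z=\hat\Lambda(t)$ or $I$ is empty, set $\tilde\gamma^0(y,z)=\gamma^0(y,t)$. Otherwise, $a_i\neq t^i$ for all $i\in I$. For distinct $i,j\in I$, pair separation gives the equality of multisets $\{a_i,t^j\}=\{t^i,a_j\}$. Hence $a_i=a_j$ and $t^i=t^j$. It follows that neither $a:=a_i$ nor $\lambda:=\Lambda(t[i\to a])$ depends on $i\in I$. Let $i^\star$ be the least index in $I$ that maximizes
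$$C\big(y,\gamma^0(y,t[i\to a]),a,\lambda\big),$$
and set $\tilde\gamma^0(y,z)=\gamma^0(y,t[i^\star\to a])$.

This strategy is Borel and agrees with $\gamma^0$ at the target. After any unilateral deviation, the deviator's conditional cost given $y$ is at least as large under $\tilde\gamma^0$ as under $\gamma^0$. Thus $\tilde\gamma^0$ $\epsilon$-induces the same outcome.

**Necessity and Part (ii).** Suppose that $u$ and $v$ violate pair separation. We choose a profile $t$ and a continuous function $\ell:\mathbb U\to[-1,1]$ as follows.

- If $u$ and $v$ differ in one entry, take $t=u$ and $\ell\equiv1$.
- Otherwise, listing the two differing entries first, write $u=(a,b,w)$ and $v=(a',b',w)$. As $v$ is not a permutation of $u$, we may assume $a'\ne b$, after exchanging $u$ and $v$ if necessary. Take $t=(a,b',w)$, $\ell(a')=1$ and $\ell(b)=-1$.

Let $R=N\operatorname{diam}\mathbb U$. For a profile $x\in\mathbb U^N$, define
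$$\Lambda(x)=\frac1R\min_\pi\sum_j|x^j-t^{\pi(j)}|,\qquad c^0=(u^0)^2+\Lambda,\qquad c=2+\ell(x^i)\big(u^0-\Lambda\,\ell(x^i)\big),$$
where $\pi$ ranges over permutations. The leader-optimal outcomes are $u^0=0$ together with a permutation of $t$.

The triangle inequality gives $\Lambda(t[i\to s])=|s-t^i|/R$. Hence, under the strategy $u^0=R^{-1}\sum_j|x^j-t^j|\,\ell(x^j)$, a follower pays $2$ at $t$ and after every unilateral deviation. This is an incentive strategy under $I^0_{\sf OCS}$.

Suppose that some strategy induces $(0,t)$ under $I^0_{\sf OPCS}$. In the first case, the deviation to $v$ leaves the reading unchanged and costs $2-\Lambda(v)<2$, a contradiction. In the second case, let $\bar u^0$ be the leader's expected action at the reading $\hat\Lambda(u)=\hat\Lambda(v)$. Deterring the move from $a$ to $a'$ requires $\bar u^0\ge\Lambda(v)>0$. Deterring the move from $b'$ to $b$ requires $\bar u^0\le-\Lambda(u)<0$. This is again a contradiction, so $\hat\Lambda$ is not lossless.

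If $\hat\Lambda$ is anonymous, the same argument excludes every permutation of $t$, which proves (ii). ∎

## Appendix B. Proof of Theorem 2.

By Theorem 1, we may work with pair separation. Freezing $N-2$ actions shows that $k_N(d)\ge k_2(d)$. The proof has three steps: elementary bounds, a topological lemma, and its application.

**Step 1.** The monitor $(\sum_iu^i,\sum_i i\,u^i)$ separates pairs, because $\delta_i+\delta_j=0$ and $i\delta_i+j\delta_j=0$ force $\delta_i=\delta_j=0$ when $i\ne j$. Conversely, a monitor that separates pairs is injective on $O_1\times O_2\times\{w\}$ for disjoint open balls $O_1,O_2\subset\mathbb U$. Invariance of domain then gives $k\ge2d$. This proves (i).

Identify $\mathbb R^d$ with the real polynomials of degree less than $d$, and let $B(p,q)=pq\in\mathbb R^{2d-1}$. For even $d$, use complex polynomials of degree less than $d/2$, so that $B$ takes values in $\mathbb R^{2d-2}$. In both cases, $B$ is symmetric and bilinear, and it vanishes only if one argument does.

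Consider the monitor $\sum_i(u^i,B(u^i,u^i))$. Two pairs with the same sum can be written as $x\pm v$ and $x\pm v'$. If they give the same reading, then
$$B(v-v',v+v')=B(v,v)-B(v',v')=0,$$
so $v'=\pm v$. This proves the upper bounds in (ii), and also $k_N(d)=2d$ for $d\le2$.

Next, compose an optimal embedding of $\mathbb{RP}^{d-1}$ with inverse stereographic projection to get an injection $\theta:\mathbb{RP}^{d-1}\to S^{\operatorname{emb}(d-1)}$. The monitor $(a+b,\,|a-b|\,\theta([a-b]))$, with second component $0$ when $a=b$, shows that
$$k_2(d)\le d+1+\operatorname{emb}(d-1).\tag{2}$$

**Step 2.** Let $X_n$ be the space of ordered pairs of distinct points of $\mathbb{RP}^n$, with the involution that swaps them. Spheres carry the antipodal involution. The last part of the following proof uses the equivariant desuspension device of Conner and Floyd [17].

**Lemma 1.** *Let $2\le n\le d-1$, $m\ge n+1$ and $k=d+1+m$. If $k_2(d)\le k$, then there is an equivariant map $X_n\to S^{m-1}$.*

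*Proof.* After a similarity, $\mathbb U$ contains the ball of radius $2$ about the origin. Take an anonymous monitor $\hat\Lambda:\mathbb U^2\to\mathbb R^k$ that separates pairs, and put $f(x,v)=\hat\Lambda(x+v,x-v)$ for $|x|,|v|\le1$. Then $f(x,v)=f(x',v')$ if and only if $x=x'$ and $v=\pm v'$.

Let $V\subset X_n$ consist of the pairs of orthogonal lines. It is a closed manifold of dimension $2n-1$ with a free involution. For unit vectors $v\neq\pm w$, let $p$ and $q$ be the normalizations of $v+w$ and $v-w$. The rule $([v],[w])\mapsto([p+q],[p-q])$ is a well-defined equivariant map $X_n\to V$. It therefore suffices to map $V$ equivariantly to $S^{m-1}$.

*A map without zeros.* Let $\mathbb B$ be the closed unit ball of $\mathbb R^d\times\mathbb R$. For $\xi=(x,h)\in\mathbb B$, put $r_\pm=1-|\xi|+\max(\pm h,0)\in[0,1]$. For orthogonal unit vectors $v,w\in\mathbb R^{n+1}\subseteq\mathbb R^d$, define
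$$F(\xi,[v],[w])=f(x,r_+v)-f(-x,r_-w).$$
Then $F(-\xi,[w],[v])=-F(\xi,[v],[w])$. A zero of $F$ would require $x=0$ and $r_+=r_-=0$. The latter gives $h=0$ and $|x|=1$, so there is no zero. Hence $F/|F|$ is an equivariant map $\mathbb B\times V\to S^{k-1}$.

*Its boundary values.* On $\partial\mathbb B\times V$, the map $F$ depends only on $(\xi,[v])$ when $h>0$, only on $(\xi,[w])$ when $h<0$, and only on $\xi$ when $h=0$. It thus factors through the space $Z$ formed by two copies of the join $S^{d-1}*\mathbb{RP}^n$, glued along $S^{d-1}$. So does the map
$$j(\xi)=(\xi,0)\in S^{k-1}\subset\mathbb R^{d+1}\times\mathbb R^m .$$
The space $Z$ is a free $\mathbb Z_2$-complex of dimension $d+n\le k-2$, and $S^{k-1}$ is $(k-2)$-connected. The two maps on $Z$ are therefore equivariantly homotopic. Inserting this homotopy in a collar of $\partial\mathbb B$, we obtain an equivariant map $\mathbb B\times V\to S^{k-1}$ that equals $j$ on $\partial\mathbb B\times V$.

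*Desuspension.* Let $\mathcal M$ be the space of maps $\psi:\mathbb B\to S^{k-1}$ that extend $j$, with the involution $\psi\mapsto-\psi(-\,\cdot\,)$. We have just constructed an equivariant map $V\to\mathcal M$. There is also an equivariant embedding
$$\iota:S^{m-1}\to\mathcal M,\qquad\iota(z)(\xi)=\big(\xi,\sqrt{1-|\xi|^2}\,z\big).$$

Since $j$ is null-homotopic, $\mathcal M\simeq\Omega^{d+1}S^{k-1}$, and so $\pi_{m-1}(\mathcal M)\cong\mathbb Z$. Every map $S^{m-1}\to\mathcal M$ induces a map $S^d*S^{m-1}\to S^{k-1}$. For $\iota$, the induced map is a homeomorphism. Its degree is $\pm1$, so $\iota$ represents a generator.

Up to homotopy and sign, $\iota$ is thus the suspension map $S^{m-1}\to\Omega^{d+1}\Sigma^{d+1}S^{m-1}$. By Freudenthal's theorem, this map is $(2m-3)$-connected. Since $\dim V=2n-1\le2m-3$, we can deform the map $V\to\mathcal M$ equivariantly into $\iota(S^{m-1})$, one orbit of cells at a time. ∎

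**Step 3.** We use three published results.

(a) If $n\in\{2,4,8\}$ or $n\ge16$, then the least $m$ admitting an equivariant map $X_n\to S^{m-1}$ is $\operatorname{emb}(n)$. If $n\ge16$, then $2\operatorname{emb}(n)\ge3(n+1)$. See [10, Theorems 1.3, 1.4, 4.1 and Proposition 3.2].

(b) $\operatorname{emb}(2^s)=2^{s+1}$, by Whitney's embedding theorem and the Stiefel–Whitney obstruction [18, §11].

(c) If $l$ has $\alpha(l)$ ones in its binary expansion, then $\mathbb{RP}^{2(l+\alpha(l)-1)}$ does not immerse in $\mathbb R^{4l-2\alpha(l)}$ [11].

Let $n\le d-1$ be as in (a). Applying Lemma 1 with $m=\max\{k_2(d)-d-1,\,n+1\}$ gives $\operatorname{emb}(n)\le m$. Since $\operatorname{emb}(n)>n+1$ by (a) and (b), we conclude that
$$k_2(d)\ge d+1+\operatorname{emb}(n).\tag{3}$$

For $d\ge3$, take $n$ to be the largest power of two not exceeding $d-1$. Then $k_N(d)\ge d+1+2n>2d$, which completes (ii). If $d=2^s+1$, this bound is $3d-1$, which proves (iii).

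For $d\ge17$, take $n=d-1$. Then (2) and (3) give the equality in (iv). Finally, let $l=\lfloor n/2-\log_2n\rfloor$, so that $\alpha(l)\le\log_2n$ and $2(l+\alpha(l)-1)\le n$. By (c), any immersion of $\mathbb{RP}^n$ in $\mathbb R^m$ has
$$m>4l-2\alpha(l)\ge2n-6\log_2n-4.\tag{4}$$
This gives the last inequality in (iv). ∎

## Appendix C. Proofs of Theorem 3 and Corollary 1.

Write $e=N(z-\hat\Lambda(t))$, and write the leader's strategy as $g(y)+G(y,e)$. Its Lipschitz constant in $z$ is $N$ times that of $G$ in $e$. If follower $i$ alone deviates to $a=a(y^i)$, then $e=\varphi(a)-\varphi(t^i)$ is a function of $y^i$. Since $\varphi$ is an embedding of a compact convex set, $|e|\ge\kappa|a-t^i|$ for some $\kappa>0$.

When $G(y,0)=0$, Assumption 1(ii)–(iii) shows that the deviation raises her conditional expected cost by at least
$$\mathbb E\big[\langle\chi_i,G\rangle+\mu|G|^2\,\big|\,y^i\big]-\frac L\kappa|e|.\tag{5}$$

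**Part (i).** *Step 1: locating the target.* A unit vector $\theta$ in the image of some $D\varphi(s)$ determines $s$, by total nonparallelism. The set of such pairs $(\theta,s)$ is compact, so $s$ is a continuous function of $\theta$ on a closed subset of $S^{k-1}$.

Let $\eta=\mu^2/(2L^2)$. Extend this function to the sphere by Tietze's theorem, approximate it within $\eta/2$ by a Lipschitz map, and project onto $\mathbb U$. Call the result $\tau:S^{k-1}\to\mathbb U$. Short secant directions are uniformly close to tangent directions. Hence there is $r>0$ such that
$$\Big|\tau\Big(\frac{\varphi(a)-\varphi(s)}{|\varphi(a)-\varphi(s)|}\Big)-s\Big|\le\eta\qquad\text{whenever }0<|a-s|\le r.\tag{6}$$

*Step 2: the strategy.* Let $\bar\chi(y,s)=\mathbb E[\chi(s)\mid y]$. We choose a version that is bounded by $L$, is $L$-Lipschitz in $s$, and does not depend on $\sigma$. Fix a unit vector $w\in\mathbb R^{d_0}$, and define $G(y,0)=0$ and
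$$G(y,e)=K|e|\,\big(\bar\chi(y,\tau(e/|e|))+\sigma w\big)\qquad(e\ne0).$$
This is the positively homogeneous extension of a bounded Lipschitz function on the sphere. Its Lipschitz constant is at most $K$ times a constant that does not depend on $y$ or $N$.

*Step 3: deviations.* For $e\neq0$, put
$$A=\mathbb E\big[\langle\bar\chi(y,t^i),\bar\chi(y,\tau(e/|e|))\rangle\,\big|\,y^i\big].$$
Averaging over the coin, we see that (5) is at least
$$|e|\,\big(KA+\mu K^2|e|-L/\kappa\big).\tag{7}$$
Assumption 1(iv) and Jensen's inequality give $\mathbb E[|\bar\chi(y,t^i)|^2\mid y^i]\ge\mu^2$. If $|a-t^i|\le r$, then (6) yields $A\ge\mu^2-L^2\eta=\mu^2/2$. Otherwise, $A\ge-L^2$ and $|e|\ge\kappa r$.

Therefore (7) is nonnegative once
$$K\mu^2/2\ge L/\kappa\qquad\text{and}\qquad\mu\kappa rK^2\ge L^2K+L/\kappa.$$
Such a $K$ can be chosen independently of $N$, so the energy is $O(N^2)$.

**Part (ii).** On the square-integrable functions of $y^1$, define the bounded operator
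$$(Tf)(y^1)=\mathbb E\Big[\Big\langle\chi_1,\sum_jf(y^j)\chi_j\Big\rangle\,\Big|\,y^1\Big].$$
By Assumptions 2 and 1(iv),
$$\langle f,Tf\rangle=\mathbb E\big[f(y^1)^2|\chi_1|^2\big]+(N-1)\,\mathbb E\big|\mathbb E[f(y^1)\chi_1\mid\omega_0]\big|^2\ge\mu^2\|f\|^2 .$$
By the Lax–Milgram theorem, $Tf=1$ has a solution, and $\|f\|\le\mu^{-2}$.

The leader can compute $W=\sum_jf(y^j)\chi_j$. By symmetry, $\mathbb E[\langle\chi_i,W\rangle\mid y^i]=1$ for all $i$. Consequently, $\mathbb E|W|^2=N\,\mathbb Ef(y^1)\le N/\mu^2$. The choice $G=(L/\kappa)|e|W$ makes (5) nonnegative, and its energy is at most $L^2N^3/(\kappa\mu)^2$.

**Part (iii).** *Step 1: the game.* There are distinct interior points $t_\pm=x\pm v$ and vectors $p_\pm$ such that
$$D\varphi(t_+)p_+=D\varphi(t_-)p_-=:e_0\ne0.$$
Let $\omega_0=\pm1$ with equal probability. Given $\omega_0$, let the $y^i\in\{\pm1\}$ be i.i.d. and equal to $\omega_0$ with probability $3/4$. Let $y^0=(\omega_0,\sigma)$ and $\mathbb U^0=\mathbb R$, and set
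$$c^0=(u^0)^2+\frac1N\sum_i|u^i-x-2\omega_0v|^2,$$
$$c=\frac12\Big(u^0+\frac{\langle u^i-x,v\rangle}{|v|^2}-\frac{\omega_0}2\Big)^2+\frac12|u^i-b(\omega_0)|^2.$$
Here $\Lambda$ consists of the averages of $u^i$ and $|u^i|^2$.

Since $\mathbb E[\omega_0\mid y^i]=y^i/2$, the unique leader-optimal outcome is $u^0=0$ and $u^i=x+y^iv$. At this outcome, $\chi_i=y^i-\omega_0/2$ and $\mathbb E[\chi_i\mid y^i]=\frac34y^i$. The two posteriors on $\omega_0$ are linearly independent, so we can choose $b(\pm1)\in\mathbb R^d$ such that
$$\mathbb E[\nabla_{u^i}c\mid y^i=\pm1]=-p_\pm$$
at the outcome. Assumptions 1 and 2 hold. Moreover, the $\chi_i$ are conditionally independent with conditional mean zero, so they are orthogonal, and $\mathbb E\chi_i^2=3/4$.

*Step 2: the bound.* Fix $N$ and an incentive strategy of finite energy $\mathcal E$, so that $G(y,0)=0$. All expectations are finite sums. Let follower $i$ play $t_\pm+sp_\pm$ when $y^i=\pm1$, and let $s\downarrow0$. For both observations, $e=se_0+O(s^2)$. With $\beta=(|p_+|^2+|p_-|^2)/2$, the Nash condition gives
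$$\mathbb E[\chi_i\,G(y,se_0)]\ge s\beta-O(s^2).$$
The random variable $G(y,se_0)$ is the same for every $i$. Summing over $i$ and using the Cauchy–Schwarz inequality, we get
$$Ns\beta-O(s^2)\le\sqrt{3N/4}\;\frac{s|e_0|\sqrt{\mathcal E}}N .$$
Hence $\mathcal E\ge4\beta^2N^3/(3|e_0|^2)$. ∎

**Proof of Corollary 1.** By part (iii), a monitor that always permits energy $O(N^2)$ is totally nonparallel on the interior of $\mathbb U$. That interior is diffeomorphic to $\mathbb R^d$, so $k\ge\mathrm{TN}(d)$. Conversely, a totally nonparallel immersion of $\mathbb R^d$ is an embedding on a small closed ball. Map $\mathbb U$ into that ball by a similarity and apply part (i).

The values for $d\le2$ and the bound $3d-1$ are in [12, Table 1 and Corollary 1.14]. For $d\notin\{1,2,4,8\}$, a totally nonparallel immersion of $\mathbb R^d$ in $\mathbb R^k$ yields an immersion of $\mathbb{RP}^{d-1}$ in $\mathbb R^{k-d-1}$ [12, Proposition 1.11]. The lower bound now follows from (4). ∎

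## Appendix D. Proof of Proposition 1.

Let $q=2k+1$, and choose distinct $\theta_1,\dots,\theta_q\in(-1,1)$ with sum zero. Take $\omega_0$, $y^0$, $\Lambda$ and $\mathbb U^0$ as in the proof of Theorem 3(iii). Let the $y^i$ be conditionally i.i.d., with $\mathbb P(y^i=j\mid\omega_0)=(1+\theta_j\omega_0)/q$. Then $\mathbb E[\omega_0\mid y^i=j]=\theta_j$.

Choose $x$ and $v\neq0$ so that all the points $t_j=x+\theta_jv$ are interior, and set
$$c^0=(u^0)^2+\frac1N\sum_i|u^i-x-\omega_0v|^2,\qquad c=\frac12(u^0+1)^2+\psi(u^i).$$
The unique leader-optimal outcome is $u^0=0$ and $u^i=t_{y^i}$, and $\chi\equiv1$.

For $p_1,\dots,p_q\in\mathbb R^d$, put $X_i=D\varphi(t^i)p_{y^i}$. The conditions $\mathbb E[X_i\mid\omega_0=\pm1]=0$ are $2k$ linear equations in more than $2k$ unknowns. Fix a nonzero solution. The $X_i$ are then orthogonal, and they are nonzero in $L^2$.

Choose a smooth, nonnegative, strictly convex $\psi$ such that
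$$\beta:=-\mathbb E\langle\nabla\psi(t^i),p_{y^i}\rangle\ne0 .$$
If $1+|u|^2$ does not qualify, perturb it slightly near one $t_j$ with $p_j\ne0$. After changing the sign of all $p_j$ if necessary, $\beta>0$. Assumptions 1 and 2 hold.

**Part (i).** The choice $G=(L/\kappa)|e|$ makes (5) nonnegative and has energy $O(N^2)$. Conversely, take any incentive strategy of finite energy $\mathcal E$. The deviation $t^i+sp_{y^i}$ gives $e=sX_i+O(s^2)$, and the Nash condition gives $\mathbb E\,G(y,e)\ge s\beta-O(s^2)$. Letting $s\downarrow0$, we obtain $\mathcal E\ge\beta^2N^2/\mathbb E|X_1|^2$.

**Part (ii).** Let $Q(y)=\nabla_z\gamma^0(y,\hat\Lambda(t))$. The same deviation is feasible for small $s$ of either sign, so stationarity gives $\mathbb E\langle Q,X_i\rangle=N\beta$ for every $i$. Summing over $i$ and using orthogonality,
$$N^2\beta=\mathbb E\Big\langle Q,\sum_iX_i\Big\rangle\le\big(\mathbb E|Q|^2\big)^{1/2}\big(N\,\mathbb E|X_1|^2\big)^{1/2}.$$
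Thus $\mathbb E|Q|^2\ge\beta^2N^3/\mathbb E|X_1|^2$. ∎

## References

[1] S. Sanjari, S. Bose, T. Başar. Incentive designs for Stackelberg games with a large number of followers and their mean-field limits. arXiv:2207.10611.

[2] T. Başar. Affine incentive schemes for stochastic systems with dynamic information. *SIAM J. Control Optim.* 22, 1984.

[3] D. H. Cansever, T. Başar. On stochastic incentive control problems with partial dynamic information. *Systems Control Lett.* 6, 1985.

[4] B. Holmström. Moral hazard in teams. *Bell J. Econ.* 13, 1982.

[5] P. Legros, S. A. Matthews. Efficient and nearly-efficient partnerships. *Rev. Econ. Stud.* 60, 1993.

[6] D. Fudenberg, D. Levine, E. Maskin. The folk theorem with imperfect public information. *Econometrica* 62, 1994.

[7] K. Mount, S. Reiter. The informational size of message spaces. *J. Econ. Theory* 8, 1974.

[8] T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. arXiv:2306.06529.

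[9] A. Syed, A. Nambiar, J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.

[10] J. González, P. Landweber. Symmetric topological complexity of projective and lens spaces. *Algebr. Geom. Topol.* 9, 2009. arXiv:0809.0816.

[11] D. M. Davis. A strong non-immersion theorem for real projective spaces. *Ann. of Math.* 120, 1984.

[12] M. Harrison. Introducing totally nonparallel immersions. *Adv. Math.* 374, 2020. arXiv:1907.11312.

[13] M. Ghomi, S. Tabachnikov. Totally skew embeddings of manifolds. *Math. Z.* 258, 2008.

[14] H. Hopf. Systeme symmetrischer Bilinearformen und euklidische Modelle der projektiven Räume. *Vierteljschr. Naturforsch. Ges. Zürich* 85, 1940.

[15] D. Fudenberg, D. Levine, W. Pesendorfer. When are nonanonymous players negligible? *J. Econ. Theory* 79, 1998.

[16] N. I. Al-Najjar, R. Smorodinsky. Pivotal players and the characterization of influence. *J. Econ. Theory* 92, 2000.

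[17] P. E. Conner, E. E. Floyd. Fixed point free involutions and equivariant maps. II. *Trans. Amer. Math. Soc.* 105, 1962.

[18] J. W. Milnor, J. D. Stasheff. *Characteristic Classes.* Princeton University Press, 1974.
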